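# Optimal Finite-Time Regret for Dynamically-Ordered Channel Sensing and Accessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cognitive radio user senses channels one after another until it finds an idle one, and must learn the best sensing order from experience. Suppose there are $N$ channels whose idle probabilities are at least $\Delta$ apart, and that a slot allows $K$ sensings. Li et al. bound the regret of this *sequencing multi-armed bandit problem* after $L$ slots by $O(NK\log L/\Delta)$. We determine the best possible bound in these parameters and the sensing cost $\alpha$, up to an absolute constant. One index policy, which knows neither $L$ nor $\Delta$, attains it, and the matching lower bound holds under mild conditions on the parameters. The optimal regret grows first like $\sqrt L$, then like $\log^2L$, and then like $\log L$. If all channels fit in one slot, or if the slot length is a multiple of the sensing time, it stops growing at $\Theta(\alpha K\log N/\Delta)$, where $\alpha K\le1$.

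**Index Terms**—cognitive radio networks, sequential sensing and accessing, sequencing multi-armed bandit problem, cascading bandits, minimax regret.

## 1 Introduction

In dynamic spectrum access, a secondary user may transmit only on a channel that it has found idle. Sensing takes a small fraction $\alpha$ of a slot, so the user can try several channels in turn. Each attempt shortens the transmission, so the order matters. When the channel statistics are unknown, this order has to be learned online.

Li et al. [1] named this task the *sequencing multi-armed bandit* (SMAB) problem. Their main theorem [1, Theorem 2] bounds the regret of the *sequencing confidence bound* (SCB) policy by a quantity of order $NK\log L/\Delta$. Here $\Delta$ is the smallest difference between two idle probabilities.

Later work has clarified two extremes. For a fixed instance and $L\to\infty$, the optimal coefficient of $\log L$ is known [2], and bounded regret is achievable when $K=N$ [4]. Without a gap assumption, regret of order $\sqrt{NL}$ is achievable up to logarithmic factors [5]–[7]. These results do not determine the cost of learning the order at a given gap and horizon. In particular, the asymptotic results rely on observations made at the end of the list, which may be reached with probability exponentially small in $K$.

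We determine this cost. Let $\beta=1-K\alpha$ if $K<N$ and $\beta=0$ if $K=N$, so that $0\le\beta<\alpha$. Put $\ell=\log(e+LNK^2\Delta^2)$ and

$$
\Gamma=\min\left\{\alpha K\sqrt{NL},\ \ \frac{\alpha\min\{\ell,K\}\min\{\ell,\log N\}+\beta\,\ell\min\{\ell,\log(N-K+1)\}}{\Delta}\right\}.\tag{1}
$$

The second entry is infinite when $\Delta=0$. The paper makes two contributions.

First, we give a *randomized sequencing confidence bound* (RSCB) policy with regret $O(\Gamma)$ on every instance and at every horizon (Theorem 1). In particular, its regret is

$$
O\!\left(\frac{\alpha K\log N+\beta\,\ell\log(N-K+1)}{\Delta}\right).
$$

Thus the factor $NK$ that multiplies $\log L/\Delta$ in [1] becomes $\beta\log(N-K+1)$, with $\beta<1/K$. The remaining term is at most of order $\log N/\Delta$, however rarely the end of the list is reached. The gap-free bound has no logarithmic factor.

Second, we prove that every policy has worst-case regret $\Omega(\Gamma)$, even if it knows $L$ and $\Delta$ (Theorem 2). It suffices for this that $\Delta\le1/(100N)$, $L\ge NK$ and $N\le\exp(K^3)$.

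Section 2 states the model. Section 3 presents the policy and its analysis. Section 4 proves the lower bound and describes the resulting regimes. Section 5 discusses related work, and Section 6 concludes.

## 2 System Model and Problem Formulation

We use the model of [1]. There are $N\ge2$ channels. In each slot, channel $i$ is idle with an unknown probability $\theta_i\in[0,1]$, independently across channels and slots. One sensing takes a fraction $\alpha\in(0,1/2]$ of the slot, so a slot allows $K=\min\{N,\lfloor1/\alpha\rfloor\}\ge2$ sensings. (A larger $\alpha$ gives the ordinary bandit problem.)

In each slot, the user chooses a list $\Phi=(\phi_1,\dots,\phi_K)$ of distinct channels and senses them until one is idle. Stopping at step $k$ earns $1-k\alpha$, and finding no idle channel earns nothing. Only sensed channels are observed. Write

$$
S_k=\{\phi_1,\dots,\phi_k\},\qquad q(S)=\prod_{m\in S}(1-\theta_m),\qquad [j]=\{1,\dots,j\}.
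$$

The expected reward of a list is

$$
\mu(\Phi)=\sum_{k=1}^K(1-k\alpha)\,\theta_{\phi_k}\,q(S_{k-1}).
$$

A policy chooses the list $\Phi(t)$ of slot $t$ from past observations and its own randomness. Its regret is

$$
\rho(L)=L\mu^*-E\sum_{t=1}^L\mu(\Phi(t)),\qquad \mu^*=\max_\Phi\mu(\Phi).
$$

An instance is *$\Delta$-separated* if $|\theta_i-\theta_j|\ge\Delta$ whenever $i\ne j$. Logarithms are natural. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. For the analysis in Section 3, we label the channels so that $\theta_1\ge\dots\ge\theta_N$. Table 1 collects the remaining notation.

**TABLE 1. Summary of Notations**

| Notation | Description |
|---|---|
| $d_k$ | $\alpha$ for $k<K$, $\beta$ for $k=K$, and $0$ for $k>K$ |
| $Q_j$ | $q([j])$, the probability that the best $j$ channels are busy |
| $\lambda_i$ | $-\log(1-\theta_i)$ |
| $n_i$ | number of times channel $i$ was sensed before the current slot |
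| $\hat\theta_i$ | fraction of those sensings that found it idle |
| $\mathrm{kl}(a,b)$ | Kullback–Leibler divergence between Bernoulli laws |

## 3 Optimal Online Sequential Sensing and Accessing

We first express the regret of a list as a sum over misordered pairs of channels. We then describe the policy and bound this sum.

### 3.1 The Cost of a Wrong Order

Call $(j,i)$ an *inversion at step $k$* if $i=\phi_k$, $j<i$ and $j\notin S_{k-1}$. Its *loss* is

$$
d_{|S_{k-1}\cup[j]|}\,(\theta_j-\theta_i)\,q\big(S_{k-1}\cup[j-1]\big).\tag{2}
$$

*Lemma 1:* For every list $\Phi$, the difference $\mu^*-\mu(\Phi)$ is the sum of the losses of its inversions.

*Proof:* Summation by parts gives $\mu(\Phi)=\text{const}-\sum_kd_kq(S_k)$. When $K=N$, this uses the fact that $q(S_N)$ does not depend on $\Phi$.

Let $\Phi^k$ follow $\Phi$ for $k$ steps and then rank the other channels by increasing label. Let $j_1<j_2<\cdots$ be the labels outside $S_{k-1}$, and suppose $\phi_k=j_m$. The prefix sets of $\Phi^{k-1}$ and $\Phi^k$ differ only at the lengths $k-1+r$ with $1\le r<m$. At such a length, both contain $S_{k-1}\cup[j_r-1]$. The remaining element is $j_r$ in the former and $\phi_k$ in the latter. Hence $\mu(\Phi^{k-1})-\mu(\Phi^k)$ is the total loss at step $k$.

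Now sum over $k$. All losses are nonnegative, so $\Phi^0$ is optimal and the lemma follows. □

The lemma suggests two design choices. First, a channel on the optimal list is observed at no loss whenever the better channels are busy. It therefore should not need a confidence level that grows with time, as it has in SCB. Second, an inversion at the last step has weight at most $\beta$, so long-term exploration belongs there.

### 3.2 A Randomized Algorithm for the Sequencing Bandit Problem

#### 3.2.1 Algorithm Description

Let $f(u)=\sqrt u+1-(1-u)^{3/4}$. This function increases from $0$ to $2$ on $[0,1]$ and satisfies $f(u)\le2\sqrt u$. The index of channel $i$ at *level* $s\ge1$ is

$$
U_i(s)=f(\hat\theta_i)+30\sqrt{s/n_i},
$$

with $U_i(s)=\infty$ when $n_i=0$. The policy is shown in Fig. 1. Ties are broken by any fixed rule.

> **Randomized Sequencing Confidence Bound.** In every slot:
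>
> 1. Draw a fresh integer $Z\ge1$ with $\Pr[Z=s]=2^{-s}$.
> 2. Let $\phi_1,\dots,\phi_{K-1}$ be the channels with the largest values of $U_i(\min\{Z,K\})$, in decreasing order.
> 3. Let $\phi_K$ maximize $U_i(Z)$ among the remaining channels.
> 4. Sense and access according to this list. Update $n_i$ and $\hat\theta_i$ for the sensed channels.

Fig. 1. RSCB algorithm description

**Remark:** Like SCB, the policy stores two numbers per channel and sorts once per slot. It does not use the slot number.

#### 3.2.2 Analysis of Regret

*Theorem 1:* For every $\Delta\ge0$, every $\Delta$-separated instance and every $L\ge1$, RSCB satisfies $\rho(L)\lesssim\Gamma$. If $\Delta>0$, it also satisfies

$$
\rho(L)\lesssim\frac{\alpha K\log N}{\Delta}+\beta\log(e+LK^2)\sum_{i>K}\frac{\theta_K}{\theta_K-\theta_i}.\tag{3}
$$

The proof uses a concentration bound, a bound on the chance of sensing a given channel, and a bound on the loss at each scale of gaps.

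We generate the observations in advance, as one independent i.i.d. sequence per channel. The $n$th sensing of a channel reveals the $n$th term of its sequence. Let $x_i=f(\theta_i)$, and let $\hat x_{i,n}$ be the value of $f(\hat\theta_i)$ after $n$ observations. Define

$$
\nu_i(s,y)=1+\#\big\{n\ge1:\ |\hat x_{i,n}-x_i|+30\sqrt{s/n}\ge y\big\}.
$$

Each sensing increases $n_i$. Hence channel $i$ is sensed at most $\nu_i(s,y)$ times in slots where $U_i(s)\ge x_i+y$.

*Lemma 2:* For $s\ge1$ and $0<y\le2$, we have $E\nu_i(s,y)\lesssim s/y^2$. If $\theta_i<1$, then for every $n_0\ge0$,

$$
\Pr\big[\exists n\ge n_0:\ \hat x_{i,n}\le x_i-y\big]\le\exp\big(-n_0y^2(1+\lambda_i)/36\big).\tag{4}
$$

*Proof:* Drop the subscript $i$. For $a\in[0,1]$, put $b=1-a$ and

$$
A=|\sqrt a-\sqrt\theta|,\qquad B=|\sqrt b-\sqrt{1-\theta}|,\qquad B'=|b^{3/4}-(1-\theta)^{3/4}|.
$$

Then $|f(a)-f(\theta)|=A+B'$ and $B'\le\frac32\max\{b,1-\theta\}^{1/4}B$. The Hellinger bound $\mathrm{kl}(a,\theta)\ge A^2+B^2$ gives $(A+B')^2\le4\,\mathrm{kl}(a,\theta)$. Chernoff's inequality now yields

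$$
E\nu(s,y)\le1+\frac{3600s}{y^2}+\sum_{n\ge1}2e^{-ny^2/16}\lesssim \frac s{y^2}.
$$

For (4), we use the maximal Chernoff inequality. It says that for $a\le\theta$, the empirical mean is at most $a$ at some $n\ge n_0$ with probability at most $e^{-n_0\mathrm{kl}(a,\theta)}$. So it suffices to prove

$$
(1+\lambda)(A+B')^2\le36\,\mathrm{kl}(a,\theta)\qquad(a\le\theta).
$$

For $\lambda\le4$ this follows from the bound above. Let $\lambda>4$. Then $A\le(\theta-a)/\sqrt\theta$ and $B'\ge\frac34(\theta-a)$, so $A\le\frac32B'$. It is therefore enough to show $(1+\lambda)B'^2\le5\,\mathrm{kl}(a,\theta)$.

- If $b\le e^{-\lambda/2}$, then $(1+\lambda)B'^2\le\frac94(1+\lambda)e^{-\lambda/4}B^2\le5B^2$.
- If $b>e^{-\lambda/2}$, then $\mathrm{kl}(a,\theta)\ge b\log(be^\lambda)-b\ge b(\lambda/2-1)\ge(1+\lambda)b/5$, and $B'^2\le b$. □

*Lemma 3:* Let $i\le r\le K$, and let the list consist of the first $K$ entries of a ranking of all channels. Call $m$ a *blocker* if $m>r$ and $m$ is ranked before $i$. Then

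$$
q([r]\setminus\{i\})\le\Pr[i\text{ is sensed}]+\Big(\theta_r+\frac1{K-r+1}\Big)E[\text{number of blockers sensed}].
$$

*Proof:* Suppose all channels of $[r]\setminus\{i\}$ are busy and $i$ is not sensed. Then either a blocker is sensed and found idle, or at least $K-r+1$ blockers are sensed. A sensed blocker is idle with probability at most $\theta_r$, which bounds the first event. Markov's inequality bounds the second. □

For $\delta\in\{1,\frac12,\frac14,\dots\}$, let $\rho_\delta$ be the expected total loss, over $L$ slots, of the inversions $(j,i)$ with $\delta\le\theta_j-\theta_i<2\delta$. By Lemma 1, $\rho(L)=\sum_\delta\rho_\delta$.

Each such inversion has loss at most $2\alpha\delta Q_{j-1}$, and has zero loss if $j>K$. A slot therefore has at most $K^2$ inversions with nonzero loss, and

$$
\rho_\delta\le2\alpha\delta K^2L.\tag{5}
$$

*Proposition 1:* Let $M$ be an integer such that no closed interval of length $\delta$ contains the idle probabilities of more than $M$ channels. Put

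$$
\ell_\delta=\log(e+LK^2\delta^2/M),\qquad M'=\#\{i:\ \delta/2\le\theta_K-\theta_i<2\delta\}.
$$

Then RSCB satisfies

$$
\rho_\delta\lesssim\frac{\alpha M\min\{K,\ell_\delta\}}\delta+\frac{\beta\,\theta_KM'\ell_\delta}\delta .
$$

*Proof:* All inversions in this proof have gap in $[\delta,2\delta)$. Put $\varepsilon_r=\delta/(8\sqrt{\theta_r+\delta})$. For $m>r$,

$$
x_r-x_m\ge\sqrt{\theta_r}-\sqrt{\theta_m}\ge4\varepsilon_r(\theta_r-\theta_m)/\delta.\tag{6}
$$

For $\varepsilon_r\le D\le2$, define

$$
V_r(s,D)=\sum_{m>r}\nu_m\big(s,(x_r-x_m+D)/2\big).
$$

This variable is independent of the observation sequence of channel $r$. Group the channels $m$ by the value of $\lfloor(\theta_r-\theta_m)/\delta\rfloor$. Lemma 2 and (6) give

$$
EV_r(s,D)\lesssim sM\sum_{g\ge0}(D+4g\varepsilon_r)^{-2}\lesssim\frac{sM}{D\varepsilon_r}.\tag{7}
$$

We also need two bounds within a single slot. Fix $j$ and $u>0$. The inversions $(j,i)$ with $\theta_i\ge u$ have total loss at most

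$$
2\alpha\delta\,Q_{j-1}\min\{M,\ 1/u,\ K-j+1\}.\tag{8}
$$

Indeed, there are at most $M$ of them. For the $r$th in list order, the last factor of (2) is at most $Q_{j-1}(1-u)^{r-1}$, and the first factor vanishes if $j+r-1>K$.

Now fix $i=\phi_k$, and let $j_0$ be the least label with $\theta_{j_0}<\theta_i+2\delta$. The inversions $(j,i)$ have total loss at most

$$
2\alpha\delta\,\min\Big\{M,\frac1{\theta_i+\delta}\Big\}\min\{q(S_{k-1}),\ Q_{j_0-1}\}.\tag{9}
$$

Indeed, for the $r$th smallest such $j$, the last factor of (2) is at most $q(S_{k-1}\cup[j_0-1])(1-\theta_i-\delta)^{r-1}$.

Given the list, $q(S_{k-1})$ is the probability that $\phi_k$ is sensed. A loss of at most $c\,q(S_{k-1})$ can therefore be paid, in expectation, by charging $c$ to that sensing.

*Step 1: Rare levels and rarely needed channels.* Let $J$ be the largest $j\le K$ with $Q_{j-1}\ge e^{-\ell_\delta}$. We have $\Pr[Z>2\ell_\delta]\le2e^{-\ell_\delta}$. So the inversions that have $j>J$, or that occur when $Z>2\ell_\delta$, contribute at most

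$$
6\alpha\delta K^2Le^{-\ell_\delta}\le6\alpha M/\delta.
$$

We disregard these inversions from now on. Put $H=\min\{K,2\ell_\delta\}$. Since $\sum_{j<J}\theta_j\le-\log Q_{J-1}\le\ell_\delta$ and $\ell_\delta\ge1$,

$$
\sum_{j\le J}\theta_j\le H.\tag{10}
$$

Call an inversion $(j,i)$ *low* if $U_j(\min\{Z,K\})<x_j-\varepsilon_j$, and *high* otherwise.

*Step 2: Low inversions.* Fix $j\le J$. We may assume $\delta\le\theta_j<1$, since otherwise $j$ has no low inversions. Then $\varepsilon_j^2\ge\delta^2/(128\theta_j)$.

For integers $s\ge1$ and for $D\in\{\varepsilon_j,2\varepsilon_j,4\varepsilon_j,\dots\}$ with $D<2$, let

$$
\mathcal C(s,D)=\{n\ge1:\ D<x_j-\hat x_{j,n}\le2D,\ \ \lceil nD^2/36\rceil=s\}.
$$

At a low inversion, $n_j$ belongs to one of these sets. Fix one set $\mathcal C$, and let $T$ be the number of slots that begin with $n_j\in\mathcal C$. In those slots,

$$
n_j\le36s/D^2\qquad\text{and}\qquad U_j(s)\ge x_j+3D.
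$$

By (4), $\mathcal C$ is nonempty with probability at most $P_s=e^{-(s-1)(1+\lambda_j)}$. This event depends only on the sequence of channel $j$. We claim that the low inversions of $j$ in these slots have expected total loss

$$
\lesssim\ s^3(2/e)^s\,\frac{\alpha\delta M}{D\varepsilon_j}.\tag{11}
$$

*Case $s\le K$.* Put $y=\min\{M,1/\theta_j,K-j+1\}$. When $Z=s$, the whole list is sorted by $U(s)$. Apply Lemma 3 with $i=r=j$, and sum over the slots with $n_j\in\mathcal C$ and $Z=s$. In these slots, channel $j$ is sensed at most $36s/D^2$ times, and blockers are sensed at most $V_j(s,D)$ times. Both counts vanish if $\mathcal C$ is empty. Independence and (7) give

$$
2^{-s}Q_{j-1}\,ET\lesssim P_s\,\frac{sM}{yD\varepsilon_j}.\tag{12}
$$

First consider the inversions with $x_i>4\varepsilon_j/\sqrt s$. They satisfy $\theta_i\ge\theta_j/(512s)$. For $\delta\le\theta_j/4$, this follows from $\theta_i>\theta_j-2\delta$. For $\delta>\theta_j/4$, it follows from $\theta_i\ge x_i^2/4\ge\delta^2/(32s\theta_j)$. By (8), their loss per slot is $\lesssim\alpha\delta Q_{j-1}sy$. Together with (12), this gives (11).

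Next suppose $x_i\le4\varepsilon_j/\sqrt s$. A low inversion requires $\min\{Z,K\}<s$, and hence $Z<s\le K$. Therefore

$$
U_i(s)\ge U_i(Z)\ge U_j(Z)\ge30/\sqrt{n_j}\ge5D/\sqrt s\ge x_i+D/\sqrt s.
$$

Charge $2\alpha\delta$ to the sensing of $i$. There are at most $M$ such channels. Each is charged at most $\nu_i(s,D/\sqrt s)$ times, and only if $\mathcal C$ is nonempty. The expected total is $\lesssim\alpha\delta P_sMs^2/D^2$, which is within (11).

*Case $s>K$.* Consider a slot with $n_j\in\mathcal C$ and $Z=s$. We show that the list contains a channel $m$ of one of two kinds:

- $m\le j$ and $n_m\le225s/D^2$;
- $m>j$ and $U_m(s)\ge x_j+D$.

If $j$ is listed, take $m=j$. Otherwise $U_{\phi_K}(s)\ge x_j+3D$. If $\phi_K$ is of neither kind, then $\phi_K<j$ and $30\sqrt{s/n_{\phi_K}}<2D$. Hence $U_{\phi_K}(K)\ge x_j+D$, and every earlier entry $m$ has $U_m(s)\ge U_m(K)\ge x_j+D$. One of those entries exceeds $j$, because fewer than $K$ labels are below $j$. That entry is of the second kind.

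The whole list is sensed with probability at least $Q_{K-1}\ge Q_{j-1}e^{-K\lambda_j}$. Sensings of the two kinds number at most $K(1+225s/D^2)+V_j(s,D)$ in total. As in (12), and since $K<s$,

$$
2^{-s}Q_{j-1}e^{-K\lambda_j}\,ET\lesssim P_s\,\frac{s^2M}{D\varepsilon_j}.
$$

The loss per slot is at most $2\alpha\delta KQ_{j-1}$. Since $s-1\ge K$, we have $e^{K\lambda_j}P_s\le e^{1-s}$. This proves (11).

Summing (11) over $s$ and $D$ gives $\lesssim\alpha\delta M/\varepsilon_j^2\lesssim\alpha M\theta_j/\delta$. By (10), all low inversions together contribute $\lesssim\alpha MH/\delta$.

*Step 3: High inversions at the last step.* For a high inversion $(j,i)$ at any step, put $g_i=f(\theta_i+\delta)-f(\theta_i)\ge4\varepsilon_i$. Let $z$ be the level used at that step. By (6),

$$
U_i(z)\ge U_j(z)\ge x_j-\varepsilon_j\ge x_i+\tfrac34(x_j-x_i)\ge x_i+\tfrac34g_i\ge x_i+3\varepsilon_i.\tag{13}
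$$

At step $K$, only the least label $j$ outside $S_{K-1}$ can have nonzero loss. This loss is at most $2\beta\delta\,q(S_{K-1})$, so we may charge $2\beta\delta$ to the sensing of any listed channel.

If $\theta_j<\theta_K+\delta/2$, then $i$ is one of the channels counted by $M'$, and $\theta_i+\delta\le2\theta_K$. Charge $i$. By (13), it is charged at most $\nu_i(2\ell_\delta,3\varepsilon_i)$ times. These charges total $\lesssim\beta\theta_KM'\ell_\delta/\delta$ in expectation.

If $\theta_j\ge\theta_K+\delta/2$, then $j<K$, so $S_{K-1}$ contains a label $m\ge K$. We have $x_j-x_K\ge2\max\{\varepsilon_j,\varepsilon_K\}$. Since $m$ was preferred to $j$,

$$
U_m(H)\ge x_j-\varepsilon_j\ge x_K+\varepsilon_K.
$$

Charge $m$. There are at most $\nu_K(H,\varepsilon_K)+V_K(H,\varepsilon_K)$ such charges. By (7) and $\beta<\alpha$, they total $\lesssim\alpha MH/\delta$ in expectation.

*Step 4: High inversions at earlier steps.* Here the level is at most $H$. By (9), (13) and Lemma 2, each channel $i$ contributes at most

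$$
\frac{2\alpha\delta}{\theta_i+\delta}\,E\nu_i(H,3\varepsilon_i)\lesssim\frac{\alpha H}\delta .
$$

Since $\theta_i>\theta_J-2\delta$, only labels $i\le J+2M$ occur. At most $8M$ of them have $i>J-2M$ or $\theta_i>1-4\delta$. These channels contribute $\lesssim\alpha MH/\delta$.

Fix any other channel $i$. We show that it contributes $\lesssim\alpha M\theta_i/\delta$. By (10), this will finish the proof.

Put $r=i+M$. Then $K-r\ge M$ and $\theta_r<\theta_i-\delta$, so in particular $\delta<\theta_i$. We have

$$
g_i^2\gtrsim\frac{\delta^2\lambda_i}{\theta_i^2},\qquad \frac{Q_{j_0-1}}{Q_r}\le e^{27M\lambda_i}.\tag{14}
$$

For the first inequality, use $g_i\ge4\varepsilon_i$ and $\lambda_i\le2\theta_i$ when $\theta_i\le1/2$. When $\theta_i>1/2$, use $g_i\ge\frac34\delta(1-\theta_i)^{-1/4}$ and $\lambda_i\le(1-\theta_i)^{-1/2}$. For the second, there are at most $3M$ labels $m$ from $j_0$ to $r$. Each has $\lambda_m\le\lambda_i+4\delta/(1-\theta_i)\le9\lambda_i$, because $\delta\le\min\{\theta_i,(1-\theta_i)/4\}$.

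Call $i$ *accurate* if $n_i\ge1$ and $|\hat x_{i,n_i}-x_i|\le\varepsilon_i$. Let $T_s$ count the slots that begin with $i$ accurate and $n_i\le3600s/g_i^2$. By (13), if $i$ is accurate and $Z=s$, a high inversion can occur only in such a slot.

Apply Lemma 3, with this $i$ and $r$, to those of these slots in which $Z=1$. A blocker $m$ has $U_m(1)\ge x_i-\varepsilon_i$ and $x_i-x_m\ge4\varepsilon_i$. So blockers are sensed at most $V_i(1,\varepsilon_i)$ times, and

$$
\tfrac12Q_r\,ET_s\le\frac{3600s}{g_i^2}+\Big(\theta_i+\frac1M\Big)EV_i(1,\varepsilon_i)\lesssim\frac{s(1+M\theta_i)\theta_i}{\delta^2}.\tag{15}
$$

Put $s_0=54M\lambda_i$ and $c_i=2\alpha\delta\min\{M,1/\theta_i\}$. We apply (9) to three kinds of slots.

- Slots where $i$ is not accurate contribute at most $c_iE\nu_i(1,\varepsilon_i)\lesssim c_i\theta_i/\delta^2$.
- Slots where $i$ is accurate and $Z\le s_0$ contribute at most $3600c_is_0/g_i^2\lesssim c_iM\theta_i^2/\delta^2$, by (14).
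- The remaining slots contribute at most $c_iQ_{j_0-1}\sum_{s>s_0}2^{-s}ET_s$. Since $\sum_{s>s_0}s2^{-s}\lesssim e^{-s_0/2}$, (14) and (15) show that this is $\lesssim c_i(1+M\theta_i)\theta_i/\delta^2$.

Finally, $c_i(1+M\theta_i)\le4\alpha\delta M$. So channel $i$ contributes $\lesssim\alpha M\theta_i/\delta$, as required. □

*Proof of Theorem 1:* First take $M=N$ and $\delta_0=\sqrt{N/L}/K$. Use (5) for $\delta\le\delta_0$ and Proposition 1 for $\delta>\delta_0$. Since $\beta<\alpha$,

$$
\rho(L)\lesssim\alpha\delta_0K^2L+\sum_{\delta>\delta_0}\frac{\alpha N}\delta\log\Big(e+\frac{\delta^2}{\delta_0^2}\Big)\lesssim\alpha K\sqrt{NL}.
$$

Now let $\Delta>0$. Only scales $\delta>\Delta/2$ contribute, and we may take $M=\min\{N,\lceil3\delta/\Delta\rceil\}$. Then $M/\delta\lesssim1/\Delta$ and $M'\le2M$. Each channel is counted by $M'$ at no more than two scales, so

$$
\sum_\delta\frac{M'}\delta\lesssim\sum_{i>K}\frac1{\theta_K-\theta_i}\lesssim\frac{\log(N-K+1)}\Delta.\tag{16}
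$$

We split the scales into three groups.

- By (5), the scales $\delta\le1/(LK^2\Delta)$ contribute at most $4\alpha/\Delta$.
- Of the other scales, $O(\min\{\ell,\log N\})$ satisfy $\delta\le N\Delta$, and each of these has $\ell_\delta\le\ell$. Proposition 1 and (16) bound their total by a constant times the second entry of (1).
- For $\delta>N\Delta$, we have $M=N$ and $\ell_\delta\le\ell+2\log(\delta/(N\Delta))$. The factor $N/\delta$ decreases geometrically, so these scales contribute $\lesssim(\alpha\min\{K,\ell\}+\beta\ell)/\Delta$.

Since $\beta>0$ implies $N>K$, this proves $\rho(L)\lesssim\Gamma$.

For (3), sum Proposition 1 over all scales $\delta>\Delta/2$. Use $\sum_\delta M/\delta\lesssim\log N/\Delta$, the bound $\ell_\delta\le\log(e+LK^2)$, and the first inequality of (16). □

## 4 Lower Bound and Performance Analysis

### 4.1 Comparison with All Policies

*Theorem 2:* Suppose that $N\le\exp(K^3)$, $0\le\Delta\le1/(100N)$ and $L\ge N\max\{1,NK\Delta\}$. For every policy, which may depend on $L$ and $\Delta$, some $\Delta$-separated instance has $\rho(L)\gtrsim\Gamma$.

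All our hard instances have the following form. Fix integers $w\ge1$ and $a\ge0$ with $a+2w-1\le K$. The channels have *base values* $\bar\theta_1\ge\dots\ge\bar\theta_N$, and some also have a larger *raised value*. All values lie in $[1/(8w),1/(2w)]$. Hence, from any step on, a slot contains at most $8w$ sensings in expectation.

A prior raises channels independently. It never raises channels $1,\dots,a$, and it raises at most $w/8$ channels on average. It may raise none. Put $Q=\prod_{m\le a}(1-\bar\theta_m)$, so that $Q\ge e^{-a/w}$. Inversions and their losses refer to the order of the realized values.

A *block* $B$ is a set of labels above $a$ such that, for a given $\delta>0$, each $i\in B$ has a raised value in $[\bar\theta_{a+1}+\delta,\ \bar\theta_i+12\delta]$. Draw $I$ uniformly from $B$, and draw the other channels from the prior. Let $P_0$ and $P_1$ be the laws of the experiment with $I$ at its base value and at its raised value, respectively. For a horizon $T\le L$, define the following.

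- $n$ is the expected number of sensings of $I$ in the first $T$ slots under $P_0$.
- $\Lambda$ is the expected loss under $P_1$, in those slots, of the inversions whose better channel is $I$.
- Draw one of the $T$ slots uniformly, and extend its list to a ranking of all channels by a fixed rule. $W$ is the event that fewer than $w$ channels other than $I$ are raised, and that at least $w$ unraised channels with labels above $a$ precede $I$.

*Lemma 4:* If $P_0(W)<1/4$, then $n\gtrsim TQ$. Otherwise, for an absolute constant $C$,

$$
\Lambda\gtrsim d_{a+2w-1}\,\delta wTQ\,e^{-Cw\delta^2n}.\tag{17}
$$

*Proof:* The channels of $[a]$ and any $2w-2$ further channels are all busy with probability at least $Q/4$.

By Markov's inequality, the first condition in $W$ has probability at least $7/8$. If it holds and $W$ fails, then at most $2w-2$ channels outside $[a]$ precede $I$. In that case $I$ is listed, and it is sensed with probability at least $Q/4$. This proves the first claim.

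The divergence between $P_0$ and $P_1$ is the expectation, under $P_0$, of the number of sensings of $I$ times the divergence between its two Bernoulli laws. Since $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, it is $\lesssim w\delta^2n$. By data processing, it is at least $P_0(W)\log(1/P_1(W))-\log2$ (see [12]). So $P_0(W)\ge1/4$ implies $P_1(W)\gtrsim e^{-Cw\delta^2n}$.

Suppose $I$ is raised and $W$ holds. Consider the first $w$ unraised channels in the ranking that have labels above $a$. Each forms an inversion with $I$ of gap at least $\delta$. Its predecessors and the channels better than $I$ together include at most $2w-2$ channels outside $[a]$. By (2), each of these inversions has loss at least $d_{a+2w-1}\delta Q/4$. This gives (17). □

*Proof of Theorem 2:* Let $R$ be the supremum of the policy's regret over $\Delta$-separated instances. Put $K'=\min\{K,1/(N\Delta)\}$. In each construction below, $p=1/(4w)$ and $N\Delta\le1/(100w)$. All values lie within $1/(50w)$ of $p$, and all instances used are $\Delta$-separated.

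*Step 1: A first bound.* Take $a=0$, $B=[N]$ and $w=\max\{1,\lfloor K'/100\rfloor\}$, so that $2w\le K$. Put

$$
\delta=\max\Big\{N\Delta,\ \frac{\sqrt{N/L}}{100w}\Big\},\qquad T=\Big\lceil\frac N{(100w\delta)^2}\Big\rceil\le L.
$$

Channel $i$ has base value $p-\delta-i\Delta$. It is raised to $p+\delta+i\Delta$ with probability $w/(8N)\le1/16$.

Here $P_0$ is the law under the prior, conditioned on the event that $I$ is unraised. This event has probability at least $15/16$. Therefore

$$
n\le\frac{16}{15}\cdot\frac{8wT}N\lesssim\frac1{w\delta^2},\qquad P_0(W)\ge1-\frac18-\frac{16}{15}\cdot\frac wN>\frac14.
$$

By Lemma 1, the regret averaged over the prior is at least $w\Lambda/8$. So (17) gives $R\gtrsim\alpha\delta w^2T\gtrsim\alpha N/\delta$. Since $w\gtrsim K'$ and $L\ge N$,

$$
R\gtrsim\alpha\min\{K\sqrt{NL},\ 1/\Delta\}.\tag{18}
$$

This settles the case $\Delta=0$. From now on $\Delta>0$, and the base values are $\bar\theta_i=p-2i\Delta$.

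*Step 2: The term with $\alpha$.* Put $h=\min\{\ell,K\}$ and $\sigma=\min\{\ell,\log N\}$. The hypothesis on $N$ gives $\sigma\le h^3$. We claim that

$$
R\gtrsim\alpha\min\{K\sqrt{NL},\ h\sigma/\Delta\}.\tag{19}
$$

By (18), we may assume that $h$ exceeds a large absolute constant. We may also assume $R\le\alpha h^4/\Delta$.

Let $X=LNK'^2\Delta^2$. If $K'=K$, then $X=e^\ell-e$. Otherwise $X=L/N\ge NK\Delta$, so $X^3\ge e^\ell-e$. In both cases $X\ge e^{\ell/4}$.

Put $\eta=1/100$. We use a family of blocks $B=(a+2M,\ a+3M]$, all with the same $w$ and the same prior. Each block has a size $M$ that is a power of two, a gap $\delta=M\Delta$, and an integer parameter $\gamma$.

- *If $h\le\sqrt N$,* take $w=\lceil K'e^{-\eta\sigma}/h\rceil$, $a=0$ and $\gamma=\lfloor\eta h\rfloor$. Use one block for each size $M\in[Ne^{-\eta\sigma},N/4]$. There are at most $\sigma$ such sizes. The prior raises $i\in B$ to $p+2i\Delta$ with probability $w/(8\sigma M)$.
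- *If $h>\sqrt N$,* take $w=1$ and $\gamma=M$. Use one block for each size $M\in[\sqrt h,\eta h]$ and each $a\in\{0,M,2M,\dots\}$ with $a\le\eta h$. The raised value for that block is $\bar\theta_{a+1}+(2M-1)\Delta$. The prior raises no channel.

In both cases there are $\gtrsim\sigma$ sizes. The blocks of any one size are disjoint, and their parameters $\gamma$ sum to $\gtrsim h$. With $b=a+w\gamma$, every block satisfies

$$
\gamma\ge\sqrt h,\qquad w\le M,\qquad b\le a+M,\qquad b\le2\eta K,\qquad b/w\le2\eta h.
$$

In the first case, these follow from $b\le\eta K'e^{-\eta\sigma}+\eta h\le Ne^{-\eta\sigma}$. The prior never raises channels $1,\dots,b$.

We also have $\Lambda\le8\sigma R/w$. In the first case, this follows by averaging the regret over the prior. In the second case, $\Lambda\le R$.

Fix a block, and take

$$
T=\left\lceil\frac{e^{\gamma/8}M}{Q\delta^2w^2}\right\rceil.
$$

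The quantity inside the ceiling is at least $1$. It is at most

$$
e^{b/w}\,\frac{NK'^2}{Mw^2}\cdot\frac LX\le e^{2\eta h}\,h^6e^{3\eta\sigma}\,Le^{-\ell/4}\le L,
$$

so $T\le L$.

We claim that $n\gtrsim\gamma/(w\delta^2)$. Under the first alternative of Lemma 4, this follows from $n\gtrsim TQ$ and $M\ge w$. Under the second, we have $d_{a+2w-1}=\alpha$, and (17) gives

$$
e^{-Cw\delta^2n}\lesssim\frac{\sigma R}{\alpha\delta w^2TQ}\le\frac{\sigma R\Delta}\alpha\,e^{-\gamma/8}\le h^7e^{-\gamma/8}.
$$

The claim follows because $\gamma\ge\sqrt h$ and $h$ is large. Consequently, under the prior, the unraised channels of $B$ are sensed $\gtrsim M\gamma/(w\delta^2)$ times in expectation during the first $T$ slots.

Call a sensing *late* if it occurs at a step $k\ge K/2$, or if fewer than $w$ channels of $[b]$ remain unsensed in that slot. A slot meets the first condition with probability at most

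$$
2e^{-K/(16w)}\le2e^{-b/w}\le2Qe^{-\gamma}.
$$

It meets the second with probability $\lesssim Qe^{-\gamma/8}$. Indeed, when $a=0$ at least $b-w$ channels must be found busy, and when $w=1$ all of $[b]$ must be busy.

The expected number of late sensings in $T$ slots is therefore $\lesssim TwQe^{-\gamma/8}\lesssim M/(w\delta^2)$. Since $\gamma$ is large, the unraised channels of $B$ have $\gtrsim M\gamma/(w\delta^2)$ sensings that are not late.

Consider such a sensing, of channel $i$ at step $k$. The best $w$ unsensed channels have values at least $\bar\theta_b\ge\bar\theta_i+2\delta$. Their inversions with $i$ have weight $\alpha$, because $k+w-1<K$. The last factor of (2) is at least $q(S_{k-1})/2$ for each of them. So this sensing accounts for an expected loss of at least $\alpha w\delta$.

A sensing is counted for at most one block of each size, and $\delta$ doubles from one size to the next. Summing over all blocks therefore overcounts the loss by a factor of at most two. We obtain

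$$
R\gtrsim\sum_{\text{blocks}}\alpha w\delta\cdot\frac{M\gamma}{w\delta^2}=\frac\alpha\Delta\sum_{\text{blocks}}\gamma\gtrsim\frac{\alpha h\sigma}\Delta,
$$

which proves (19).

*Step 3: The term with $\beta$.* Let $G=\beta\ell\min\{\ell,\log(N-K+1)\}/\Delta$, and let $C_1$ be a large absolute constant. If $\beta=0$ or $\ell\le C_1K$, then $G\lesssim\alpha h\sigma/\Delta$, and (19) proves the theorem. Otherwise it remains to show $R\gtrsim G$. We may assume $R\le\beta\ell^2/\Delta$.

Take $w=1$, $a=K-1$, $T=L$, and the prior that raises no channel. Use the blocks $B=[K+M,\ K+2M)$, where $M$ runs over the powers of two (including $1$) with

$$
(N-K)e^{-\ell/4}\le M\le(N-K+1)/2.
$$

These blocks are disjoint, and there are $\gtrsim\min\{\ell,\log(N-K+1)\}$ of them. For each, take $\delta=M\Delta$ and the raised value $\bar\theta_K+(2M-1)\Delta$. Since $Q\ge e^{-K}$ and $N-K\ge N/(2K)$,

$$
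LQM\Delta^2\ge\frac{e^{3\ell/4-K}}{4K^3}\ge e^{\ell/2}.
$$

Now apply Lemma 4, with $\Lambda\le R$. It gives either $n\gtrsim LQ\ge e^{\ell/2}/\delta^2$ or $e^{-C\delta^2n}\lesssim\ell^2e^{-\ell/2}$. In both cases $n\gtrsim\ell/\delta^2$.

Whenever a channel of $B$ is sensed, the best unsensed channel lies in $[K]$. That sensing therefore accounts for an expected loss of at least $2\beta\delta$. Each block contributes $\gtrsim\beta\delta M\ell/\delta^2=\beta\ell/\Delta$, and so $R\gtrsim G$. □

### 4.2 Impact of the System Parameters

Under the hypotheses of Theorem 2, the minimax regret over $\Delta$-separated instances is $\Theta(\Gamma)$. It is $\Theta(\alpha K\sqrt{NL})$ when $LNK^2\Delta^2\le1$. Table 2 gives its order at longer horizons, in the usual case $\log N\le K$.

**TABLE 2. Optimal Regret When $LNK^2\Delta^2>1$**

| Horizon | Order of the regret |
|---|---|
| $\ell\le\log N$ | $\alpha\ell^2/\Delta$ |
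| $\log N\le\ell\le K$ | $\alpha\ell\log N/\Delta$ |
| $\ell\ge K$ | $\big(\alpha K\log N+\beta\ell\log(N-K+1)\big)/\Delta$ |

We have $\beta=0$ whenever $K=N$ or $1/\alpha$ is an integer. This includes the TV-band example in [1], with 10 ms of sensing in a 2 s slot. It also includes the values $\alpha=0.1$ and $\alpha=0.2$ used in the simulations there. In these settings logarithmic growth is not optimal: RSCB has regret $O(\log N/\Delta)$ for all time.

## 5 Related Work

The SMAB problem is a cascading bandit with position-dependent rewards. Kveton et al. [3] studied the cascade model without such rewards, where the order of the list does not affect its value. Combes et al. [2] allowed position-dependent rewards. For $\beta>0$, their results give the optimal asymptotic coefficient of $\log L$, namely

$$
\beta\sum_{i>K}\frac{\theta_K-\theta_i}{\mathrm{kl}(\theta_i,\theta_K)}.
$$

The factor $\beta$ and the idea of exploring at the last position are theirs. We do not attain their exact coefficient. We determine the finite-time regret, including the term with $\alpha$, which does not appear in that limit.

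The closest recent work is that of Kaluguri and Karamchandani [4], whose model with noisy observations contains ours. In our setting they prove the bound

$$
16(1-\alpha)\sum_{i>K}\frac{\log L}{\theta_K-\theta_i}+O(1),
$$

and they prove bounded regret for $K=N$. Their constant terms depend on the instance. The proofs show that each optimal channel is observed in a fixed fraction of slots, a fraction that can be exponentially small in $K$. Inequality (3) replaces $1-\alpha$ by $O(\beta\theta_K)$ and bounds the cost of learning the order by $O(\alpha K\log N/\Delta)$. Theorem 2 shows that this cost is optimal in the worst case. Gan et al. [15] obtained logarithmic regret in a different sequential sensing model with explicit costs.

Among gap-free results, Vial et al. [5] proved the rate $\tilde\Theta(\sqrt{NL})$ for cascading bandits without position-dependent rewards. They identified the need for variance-aware indices and the role of success probabilities near $1/K$, and we use both observations. Harada et al. [6] give a general $\tilde O(\sqrt{NL})$ bound that covers our model. For $K=N$, the SMAB problem is 1-of-$N$ testing with equal costs, and the algorithm of Gupta et al. [7] has regret $O(\alpha N\sqrt{NL\log(NL)})$. Theorem 1 removes this logarithm. The first step of our lower bound is of the same kind as the lower bounds in [5] and [7]. For ordinary bandits, Lattimore [14] obtained optimal gap-dependent and gap-free orders with one policy.

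Several of our tools have earlier sources. A random confidence parameter shared by all arms was used by Vaswani et al. [8]. Takeno et al. [9] used one with a time-independent exponential tail to bound Bayesian regret. Step 2 of Proposition 1 adapts an idea from the analysis of Thompson sampling by Agrawal and Goyal [10], in which mistakes are compared with the chance of an optimistic draw. Lemma 1 is an instance of the performance-difference identity [13]. Squared-logarithmic lower bounds from a prior spread over many gaps go back to Lai [11].

## 6 Conclusion

We determined the minimax regret of the sequencing bandit problem, up to an absolute constant, in terms of the number of channels, the sensing cost, the minimum gap and the horizon. One policy with $O(N)$ storage attains it without knowing the gap or the horizon. The upper bound holds on all instances, while optimality is proved only under the conditions of Theorem 2. We have not optimized the constants or evaluated the policy by simulation. We leave open whether one policy can attain both (1) and the exact asymptotic coefficient of [2].
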